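\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}
\newcommand{\Lm}{\bm L_-}
\newcommand{\Lp}{\bm L_+}
\newcommand{\Ld}{\bm L_-^{\dagger}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Accelerated Consensus with a Network-Independent Bounded Quantizer and Unbounded Input}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper shows that a bounded quantizer costs only a constant factor in the convergence time of distributed averaging, even when no bound on the data is known. For fixed undirected networks with synchronous error-free broadcasts, we construct a deterministic version of the consensus alternating direction method of multipliers (ADMM) in which every agent sends $8d+6$ bits per iteration, where $d$ is the dimension of the variable. This word length is the same for all networks, real-valued convex objectives and step sizes. Suppose the objectives are smooth and strongly convex with condition number $\kappa$, and the step size is tuned to their curvature bounds and to the spectral gap $\gamma$. Then the squared error, averaged over the agents, decays as $\exp(-k\sqrt{\gamma/\kappa}/19)$. In particular, scalar data with bounded empirical third moment are averaged to root-mean-square error $\epsilon$ in $O(\gamma^{-1/2}\log(1/\epsilon))$ rounds of one-bit messages, whatever the size and the degrees of the network. In the worst case over networks with a given small gap, this order is optimal even for protocols with unlimited messages. For general convex objectives, after a start-up period logarithmic in the data, the iterates stay close to an exact ADMM trajectory for all time, with a deviation exponentially small in the number of bits per coordinate.
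\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{veraging} the data of a network through local exchanges is a basic step in distributed inference and optimization. Its cost is well understood when real numbers can be transmitted. If the weight matrix has spectral gap $\gamma$, repeated local averaging reaches accuracy $\epsilon$ in $O(\gamma^{-1}\log(1/\epsilon))$ rounds \cite{Xiao2004}, and second-order methods reduce this to $O(\gamma^{-1/2}\log(1/\epsilon))$ \cite{Muthu1998}. For a sum of smooth strongly convex functions with condition number $\kappa$, the optimal number of rounds for black-box methods is of order $\sqrt{\kappa/\gamma}\log(1/\epsilon)$ \cite{Scaman2017}. When the error is averaged over the agents, these bounds do not involve the number $n$ of agents.

A digital link carries a fixed number of bits per round, whereas Gaussian measurements and log-likelihood ratios have no a priori bound. Zhu and Chen \cite{ZhuChen} addressed this mismatch by inserting a bounded quantizer into the consensus alternating direction method of multipliers (CADMM), and applied the result to detection in \cite{ZhuChenDet}. Their algorithm, BQ-CADMM, accepts arbitrary data and has an error bound that does not grow with $n$. The error does not vanish, however, the iterates may cycle, and a useful bound on the convergence time was left open. This raises the question that we answer here: with one fixed alphabet and no bound on the data, can a network of any size average as fast as it could with real numbers?

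{\em Literature review on quantized consensus:} Static deterministic quantizers lead to a neighborhood of the average \cite{Kashyap2007,Nedic2009,Chamie2014,ZhuChen}. Randomized quantization with diminishing step sizes gives the exact average of unbounded data, at a sublinear rate, if the average lies in the quantizer range \cite{Lee2019}. Linear rates are obtained by quantizing increments at a varying scale. Li {\em et al.} \cite{Li2011} need as few as three levels, but they assume a known bound on the data and their rate deteriorates with $n$. The zooming quantizer of \cite{Carli2009} adapts its scale locally, with a number of levels that may depend on $n$. The general schemes of \cite{Magnusson2020,Michelusi2022} preserve linear convergence of optimization algorithms. Their bounds on the bits per iteration grow as the convergence factor approaches one, and \cite{Michelusi2022} uses codewords of variable length. For a single worker with a known initial range, Lin, Kostina and Hassibi \cite{Lin2022} retain the unquantized rate by compensating past quantization errors.

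Another line of work assumes a compressor with bounded relative error \cite{Koloskova2019,EF21}. In that model, Yang {\em et al.} \cite{Yang2026} recently accelerated gossip by compressing repeatedly within each Chebyshev step. No finite set of codewords has relative error below one on all inputs, so the model leaves aside the transmission of the scale. We know of no earlier scheme that attains the accelerated rate with a fixed word length independent of $n$ and $\gamma$, even for bounded data.

{\em Summary of contributions:} We propose adaptive-range CADMM (AR-CADMM), which uses $B\geq8$ bits per coordinate. The following results hold for fixed undirected networks with synchronous error-free broadcasts and exact local computation.
\begin{itemize}
\item For all real-valued convex objectives on $\mathbb R^d$, each agent sends $Bd+6$ bits per iteration, in two broadcasts (Theorem~\ref{thm:bits}).
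\item If a minimizer exists, then after a logarithmic start-up period the quantization errors do not accumulate. The iterates follow an exact CADMM trajectory to within $O(2^{-B})$ times the square root of a Lyapunov function, and they inherit its linear rate up to an absolute constant (Theorem~\ref{thm:shadow}).
\item For smooth strongly convex objectives and a tuned step size, the mean squared error decays as $\exp(-k\sqrt{\gamma/\kappa}/19)$. The data enter only through an empirical third moment (Theorem~\ref{thm:rate}).
\item For small $\gamma$ and $\epsilon$, the worst-case number of rounds needed to average data in $[-1,1]$ to root-mean-square error $\epsilon$ is $\Theta(\gamma^{-1/2}\log(1/\epsilon))$, whether a message is one bit or is unlimited (Corollary~\ref{cor:minimax}).
\end{itemize}
These bounds cannot be reached by running a linear method in fixed-point arithmetic. On the hypercube, the word length times the number of rounds of such a method is $\Omega(1/\gamma)$ (Proposition~\ref{prop:linear}), so the longer words cancel the acceleration. The reason is that fast linear methods create very large values even from bounded data.

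Several ingredients are borrowed. Projecting the input and treating the excess later is suggested by the extended algorithm of \cite{ZhuChen}. Feeding back the quantization error is sigma-delta modulation \cite{Inose1963}, and multiplicative range adaptation goes back to \cite{Jayant1973}. The norm we use is standard for ADMM \cite{Shi2014}, and errors proportional to the step appear in \cite{Solodov1999,EF21}. The new ingredient is the range rule, under which information about ranges crosses the network twice as fast as information about the data. As a result, each range changes by a bounded factor per broadcast, and the sum of the squared ranges is controlled by the energy that ADMM dissipates.

{\em Organization of the paper:} Section~\ref{sec:pre} describes the network and CADMM. Section~\ref{sec:alg} presents AR-CADMM and analyzes it for general convex objectives. Section~\ref{sec:time} selects the algorithm parameter and gives upper and lower bounds on the convergence time. Section~\ref{sec:con} concludes.

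{\em Notations:} Local variables $y_i\in\mathbb R^d$ form the rows of $\bm y\in\mathbb R^{n\times d}$. We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the Euclidean inner product and norm of vectors and arrays. For a positive semidefinite $n\times n$ matrix $\bm H$, we set $\|\bm y\|_{\bm H}^2=\ip{\bm y}{\bm H\bm y}$. Its pseudo-inverse is $\bm H^\dagger$, its second smallest eigenvalue is $\lambda_2(\bm H)$, and $\mathcal C(\bm H)=\{\bm H\bm y:\bm y\in\mathbb R^{n\times d}\}$.

\section{Consensus ADMM for Distributed Averaging and Optimization}
\label{sec:pre}
This section fixes the communication model and recalls the unquantized algorithm.

\subsection{Network Model}
The $n\geq2$ agents form a fixed connected undirected graph. Let $\bm W=[w_{ij}]$ be a symmetric nonnegative matrix whose rows sum to one. We assume that $w_{ii}\geq\frac12$, and that for $i\ne j$ we have $w_{ij}>0$ exactly when $i$ and $j$ are neighbors. Put $\Lm=\bm I-\bm W$ and $\Lp=\bm I+\bm W$. Since $\bm W$ is diagonally dominant,
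\begin{equation}
\bm 0\preceq\Lm\preceq\bm I\preceq\Lp\preceq2\bm I.\label{eq:order}
\end{equation}
The null space of $\Lm$ consists of the constant vectors. Throughout, $\gamma$ is any number with $0<\gamma\leq\lambda_2(\Lm)$, so $\gamma\le1$.

Communication takes place in synchronous rounds. In a round, each agent broadcasts one message, which its neighbors receive without error. An agent knows the weights of its own links and can tell on which link a message arrives. As in \cite{ZhuChen}, local storage and computation use real numbers.

\subsection{CADMM for Distributed Optimization}
Agent $i$ holds a convex function $f_i:\mathbb R^d\to\mathbb R$, and $\sum_if_i$ is assumed to have a minimizer. Averaging is the case $d=1$ and $f_i(x)=\frac12(x-r_i)^2$, where the minimizer is $\bar r=\frac1n\sum_ir_i$. With parameter $\rho>0$, the weighted form of CADMM \cite{Shi2014,Ling2016} is
\begin{equation}
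\begin{aligned}
x_i^{k+1}&=\argmin_x\ \rho^{-1}f_i(x)+\|x-x_i^k\|^2+\ip{x}{(\Lm\bm x^k)_i+\beta_i^k},\\
\bm\beta^{k+1}&=\bm\beta^k+\Lm\bm x^{k+1},
\end{aligned}\label{eq:cadmm}
\end{equation}
where $\bm\beta^0\in\mathcal C(\Lm)$. Let $F(\bm x)=\rho^{-1}\sum_if_i(x_i)$. Using the second line, the optimality condition of the first reads
\begin{equation}
\bm g^{k+1}+\Lp(\bm x^{k+1}-\bm x^k)+\bm\beta^{k+1}=\bm0,\qquad \bm g^{k+1}\in\partial F(\bm x^{k+1}).\label{eq:exact}
\end{equation}
We measure a state $\bm z=(\bm x,\bm\beta)$ with $\bm\beta\in\mathcal C(\Lm)$ by the norm
\[
\|\bm z\|_{\bm G}^2=\|\bm x\|_{\Lp}^2+\|\bm\beta\|_{\Ld}^2.
\]
The fixed points of \eqref{eq:cadmm} form the nonempty closed set
\[
\mathcal Z=\{(\bm x,\bm\beta):\ \Lm\bm x=\bm0,\ \bm\beta\in\mathcal C(\Lm),\ -\bm\beta\in\partial F(\bm x)\}.
\]
At any such point, all rows of $\bm x$ equal one minimizer of $\sum_if_i$.

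\section{Consensus ADMM with Finite-Bit Bounded Quantization}
\label{sec:alg}

\subsection{Finite-bit Bounded Quantizer}
Fix an integer $B\geq8$ and put
\[
\delta=2^{2-B}\leq\tfrac1{64}.
\]
For $v$ in the unit ball of $\mathbb R^d$, let $\mathcal Q(v)$ round each coordinate to a nearest multiple of $2\delta/\sqrt d$. Then $\|\mathcal Q(v)-v\|\leq\delta$. The grid cells of the possible outputs lie in the ball of radius $1+2\delta$, and the unit ball has volume at most $(2\pi e/d)^{d/2}$. The number of outputs is therefore at most
\[
\left(\frac{\sqrt{2\pi e}\,(1+2\delta)}{2\delta}\right)^d\leq\left(\frac4\delta\right)^d=2^{Bd}.
\]

Each agent scales $\mathcal Q$ by its own range. Fix any $\Delta>0$, common to all agents; for instance, $\Delta=1$. Ranges belong to $\{2^l\Delta:l\in\mathbb Z\}$. For $a>0$, let $\lceil a\rceil_2$ be the least element of this set that is at least $a$, and let $\lceil0\rceil_2=0$. Thus $a\le\lceil a\rceil_2\le2a$. For a vector $\bm\sigma$ of ranges, define
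\begin{equation}
\mathcal S(\bm\sigma)_i=\Bigg\lceil\frac14\Bigg(\sum_jw_{ij}\sigma_j^2\Bigg)^{1/2}\Bigg\rceil_2.\label{eq:S}
\end{equation}
This map is monotone in the entrywise order and satisfies
\begin{equation}
\mathcal S(2\bm\sigma)=2\mathcal S(\bm\sigma),\qquad\mathcal S(\bm\sigma)\geq\tfrac14\bm\sigma,\qquad\|\mathcal S(\bm\sigma)\|^2\leq\tfrac14\|\bm\sigma\|^2.\label{eq:Sprop}
\end{equation}
For the second property, $w_{ii}\geq\frac12$ gives $\mathcal S(\bm\sigma)_i/\sigma_i>\frac18$, and this ratio is a power of two. The third holds because the columns of $\bm W$ sum to one. Finally, $\mathcal T_\sigma$ denotes the projection onto the ball of radius $\sigma$ centered at the origin.

\subsection{CADMM with Adaptive Range}
AR-CADMM is given in Algorithm~\ref{alg}. The neighbors of agent $i$ track its range $\sigma_i$ and a public copy $q_i$ of $x_i$. The variable $e_i$ is the latest quantization error. The variable $b_i$ is a backlog: the agent starts from a tilted objective that is minimized at zero, and removes the tilt in portions that fit its current range.

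\begin{algorithm}[ht]
\caption{AR-CADMM}
\label{alg}
\begin{algorithmic}[1]
\REQUIRE Set $x_i^0=q_i^0=\alpha_i^0=e_i^0=0$, $\sigma_i^0=\Delta$ and $b_i^0\in\rho^{-1}\partial f_i(0)$ for each agent $i$.
\FOR{$k=0,1,\ldots$, every agent $i$}
\STATE Compute $\tau_i^k=\mathcal S(\bm\sigma^k)_i$ and {\bf broadcast} $\tau_i^k/\sigma_i^k$.
\STATE Set $p_i^{k+1}=\mathcal T_{\sigma_i^k}(b_i^k)$ and $b_i^{k+1}=b_i^k-p_i^{k+1}$, and compute
\begin{align*}
x_i^{k+1}&=\argmin_x\ \rho^{-1}f_i(x)+\|x-x_i^k\|^2+\ip{x}{(\Lm\bm q^k)_i+\alpha_i^k-b_i^{k+1}},\\
v_i^{k+1}&=x_i^{k+1}-q_i^k-e_i^k,\\
a_i^{k+1}&=\max\big\{\|v_i^{k+1}\|,\ \|x_i^{k+1}-x_i^k\|,\ \|(\Lm\bm q^k)_i\|,\ 2\|p_i^{k+1}\|\big\},\\
\sigma_i^{k+1}&=\max\big\{\mathcal S(\bm\tau^k)_i,\ \lceil a_i^{k+1}\rceil_2\big\}.
\end{align*}
\STATE {\bf Broadcast} $\sigma_i^{k+1}/\tau_i^k$ and $c_i^{k+1}=\mathcal Q(v_i^{k+1}/\sigma_i^{k+1})$.
\STATE Set $q_j^{k+1}=q_j^k+\sigma_j^{k+1}c_j^{k+1}$ for $j=i$ and for each neighbor $j$, and
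\[
e_i^{k+1}=\sigma_i^{k+1}c_i^{k+1}-v_i^{k+1},\qquad\alpha_i^{k+1}=\alpha_i^k+(\Lm\bm q^{k+1})_i.
\]
\ENDFOR
\end{algorithmic}
\end{algorithm}

We set $\bm x$, $\bm q$, $\bm\alpha$, $\bm e$ and $\bm\sigma$ to zero at index $-1$. Define $\bm\varepsilon^k=2\bm e^k-\bm e^{k-1}$. The argument of $\mathcal Q$ always lies in the unit ball, so for $k\geq0$ the updates give
\begin{equation}
\|e_i^k\|\leq\delta\sigma_i^k,\qquad\bm q^k=\bm x^k+\bm e^k-\bm e^{k-1},\qquad\bm v^{k+1}=\bm x^{k+1}-\bm x^k-\bm\varepsilon^k.\label{eq:basic}
\end{equation}
The optimality condition of the $x$-update is
\begin{equation}
\bm g^{k+1}+2(\bm x^{k+1}-\bm x^k)+\Lm\bm q^k+\bm\alpha^k=\bm b^{k+1},\qquad\bm g^{k+1}\in\partial F(\bm x^{k+1}).\label{eq:opt}
\end{equation}
It also holds for $k=-1$, with $\bm g^0=\bm b^0$.

The rule for $\sigma_i^{k+1}$ contains no upper limit, so it is not evident that the two broadcast ratios can be encoded in a fixed number of bits. We show this first.

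\begin{theorem}
\label{thm:bits}
For every network, all convex $f_i:\mathbb R^d\to\mathbb R$, and all $\rho,\Delta>0$, the ratios $\tau_i^k/\sigma_i^k$ and $\sigma_i^{k+1}/\tau_i^k$ belong to $\{2^{-2},2^{-1},\ldots,2^5\}$ for all $i$ and $k\geq0$. Hence each iteration requires one broadcast of $3$ bits and one of $Bd+3$ bits from each agent.
\end{theorem}
\begin{IEEEproof}
Both ratios are powers of two, and they are at least $\frac14$ by \eqref{eq:Sprop}. In particular, $\sigma_i^{k-1}\leq16\sigma_i^k$, and so $\|\varepsilon_i^k\|\leq18\delta\sigma_i^k$. It remains to bound the ratios by $32$.

{\it Growth of the local variables:} Fix $i$ and $k\geq0$, and let $N=(\sum_jw_{ij}(\sigma_j^k)^2)^{1/2}$. Then $\sigma_i^k\leq\frac32N$ and $N\leq4\tau_i^k$. If $\|y_j\|\leq\sigma_j^k$ for all $j$, then $1-w_{ii}\leq w_{ii}$ and the Cauchy--Schwarz inequality give
\[
\|(\Lm\bm y)_i\|\leq\sum_jw_{ij}\sigma_j^k\leq N.
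\]
By the choice of $\bm\sigma^k$, or by the initialization if $k=0$, every $j$ satisfies
\[
\|x_j^k-x_j^{k-1}\|\leq\sigma_j^k,\qquad\|(\Lm\bm q^{k-1})_j\|\leq\sigma_j^k,\qquad\|q_j^k-q_j^{k-1}\|\leq(1+\delta)\sigma_j^k.
\]
It follows that $\|(\Lm(\bm q^k-\bm q^{k-1}))_i\|\leq\frac32N$ and $\|(\Lm\bm q^k)_i\|\leq3N$. We also have $\|p_i^{k+1}\|\leq\sigma_i^k\le\frac32N$. Subtracting two consecutive instances of \eqref{eq:opt} yields
\[
(\bm g^{k+1}-\bm g^k)+2(\bm x^{k+1}-\bm x^k)=2(\bm x^k-\bm x^{k-1})-\Lm(\bm q^k-\bm q^{k-1})-\Lm\bm q^k-\bm p^{k+1}.
\]
Row $i$ of the right-hand side has norm at most $9N$. Take the inner product of row $i$ with $x_i^{k+1}-x_i^k$. Since $\partial f_i$ is monotone, we obtain $\|x_i^{k+1}-x_i^k\|\leq\frac92N$. Then \eqref{eq:basic} gives $\|v_i^{k+1}\|\leq(\frac92+27\delta)N\leq5N$. Therefore $a_i^{k+1}\leq5N\leq20\tau_i^k$, and
\begin{equation}
\lceil a_i^{k+1}\rceil_2\leq32\tau_i^k.\label{eq:growth}
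\end{equation}

{\it Growth of the ranges:} We have $\bm\tau^0=\frac14\bm\sigma^0$. Suppose that $\bm\tau^k\leq32\bm\sigma^k$. Monotonicity and \eqref{eq:Sprop} give $\mathcal S(\bm\tau^k)\leq32\,\mathcal S(\bm\sigma^k)=32\bm\tau^k$. Together with \eqref{eq:growth}, this shows that $\bm\sigma^{k+1}\leq32\bm\tau^k$. Applying $\mathcal S$ once more,
\[
\bm\tau^{k+1}=\mathcal S(\bm\sigma^{k+1})\leq32\,\mathcal S(\bm\tau^k)\leq32\bm\sigma^{k+1}.
\]
Both bounds follow for all $k$ by induction.
\end{IEEEproof}

\begin{remark}
Neighbors may have very different ranges, and weights may be arbitrarily small. The next increment of agent $i$ is bounded in terms of the ranges in its neighborhood, not in terms of its own range. The first broadcast announces this neighborhood quantity before it is needed. This is why the word length does not depend on the degrees.
\end{remark}

The backlog is cleared quickly. If $b_i^{k+1}\neq0$, then $\|b_i^l\|>\sigma_i^l$ for all $l\leq k$. In each of these iterations $\|p_i^{l+1}\|=\sigma_i^l$, so the range at least doubles. Since $\|b_i^l\|$ is nonincreasing,
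\begin{equation}
b_i^{k+1}\neq0\quad\Longrightarrow\quad2^k\Delta<\|b_i^0\|.\label{eq:backlog}
\end{equation}
Hence $\bm b^{k+1}=\bm0$ for all $k\geq K$, where
\[
K=\Big\lceil\log_2\max\big\{1,\max_i\|b_i^0\|/\Delta\big\}\Big\rceil.
\]

\subsection{Comparison with Exact CADMM}
Define the corrected multiplier $\bm\beta^k=\bm\alpha^k-\Lm\bm e^k\in\mathcal C(\Lm)$ and the state $\bm z^k=(\bm x^k,\bm\beta^k)$. By \eqref{eq:basic} and \eqref{eq:opt},
\begin{equation}
\bm\beta^{k+1}=\bm\beta^k+\Lm\bm x^{k+1},\qquad\bm g^{k+1}+\Lp(\bm x^{k+1}-\bm x^k)+\bm\beta^{k+1}=\bm b^{k+1}-\Lm\bm\varepsilon^k.\label{eq:pert}
\end{equation}
This is CADMM with a perturbation, and because of the error feedback the quantization error enters only through $\Lm$. Define
\begin{align*}
D^{k+1}&=\|\bm z^{k+1}-\bm z^k\|_{\bm G}^2=\|\bm x^{k+1}-\bm x^k\|_{\Lp}^2+\|\bm x^{k+1}\|_{\Lm}^2,\\
R^k&=\|\bm\sigma^k\|^2+\tfrac12\|\bm\sigma^{k-1}\|^2,\qquad U^k=\tfrac1{96}R^k+\tfrac16\|\bm b^k\|^2.
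\end{align*}
The next lemma shows that the ranges grow, in total, only as much as the state moves.

\begin{lemma}
\label{lem:range}
For all $k\geq0$, we have $\|\bm\varepsilon^k\|^2\leq6\delta^2R^k$ and
\[
U^{k+1}\leq U^k+\tfrac14D^{k+1}-\tfrac5{1152}R^k.
\]
\end{lemma}
\begin{IEEEproof}
The proof is given in the Appendix.
\end{IEEEproof}

\begin{lemma}
\label{lem:energy}
Let $\tilde{\bm z}^k\mapsto\tilde{\bm z}^{k+1}$ be any step of exact CADMM, with subgradient $\tilde{\bm g}^{k+1}$ in \eqref{eq:exact}. Write $\bm u^l=\bm z^l-\tilde{\bm z}^l=(\bm\xi^l,\bm\omega^l)$ and $\Gamma^{k+1}=\ip{\bm g^{k+1}-\tilde{\bm g}^{k+1}}{\bm\xi^{k+1}}\geq0$. Then
\[
\|\bm u^{k+1}\|_{\bm G}^2+\tfrac12\|\bm u^{k+1}-\bm u^k\|_{\bm G}^2+2\Gamma^{k+1}\leq\|\bm u^k\|_{\bm G}^2+12\delta^2R^k+2\ip{\bm b^{k+1}}{\bm\xi^{k+1}}.
\]
\end{lemma}
\begin{IEEEproof}
Since $\bm\omega^{k+1}-\bm\omega^k=\Lm\bm\xi^{k+1}$ and $\bm\omega^{k+1}\in\mathcal C(\Lm)$,
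\[
\ip{\bm\omega^{k+1}}{\bm\xi^{k+1}}=\ip{\bm\omega^{k+1}}{\Ld(\bm\omega^{k+1}-\bm\omega^k)}.
\]
Subtract \eqref{eq:exact} from \eqref{eq:pert} and take the inner product with $2\bm\xi^{k+1}$. This gives
\[
\|\bm u^{k+1}\|_{\bm G}^2-\|\bm u^k\|_{\bm G}^2+\|\bm u^{k+1}-\bm u^k\|_{\bm G}^2+2\Gamma^{k+1}=2\ip{\bm b^{k+1}}{\bm\xi^{k+1}}-2\ip{\bm\varepsilon^k}{\Lm\bm\xi^{k+1}}.
\]
By \eqref{eq:order}, $\|\Lm\bm\xi^{k+1}\|^2\leq\|\bm\xi^{k+1}\|_{\Lm}^2\leq\|\bm u^{k+1}-\bm u^k\|_{\bm G}^2$. The last term is therefore at most $\frac12\|\bm u^{k+1}-\bm u^k\|_{\bm G}^2+2\|\bm\varepsilon^k\|^2$, and Lemma~\ref{lem:range} bounds $\|\bm\varepsilon^k\|^2$.
\end{IEEEproof}

Fix $\bm z^*=(\bm x^*,\bm\beta^*)\in\mathcal Z$ and let
\[
\Phi^k=\|\bm z^k-\bm z^*\|_{\bm G}^2+U^k.
\]
Apply Lemma~\ref{lem:energy} to the constant trajectory $\bm z^*$ and add Lemma~\ref{lem:range}. Since $\frac5{1152}-12\delta^2\geq\frac1{768}$, we obtain for all $k\ge0$
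\begin{equation}
\Phi^{k+1}\leq\Phi^k-\tfrac14D^{k+1}-\tfrac1{768}R^k-2\Gamma^{k+1}+2\ip{\bm b^{k+1}}{\bm x^{k+1}-\bm x^*}.\label{eq:lyap}
\end{equation}
Our Lyapunov function is the minimum of $\Phi^k$ over $\bm z^*\in\mathcal Z$, namely
\[
V^k=\dist_{\bm G}(\bm z^k,\mathcal Z)^2+U^k.
\]

\begin{theorem}
\label{thm:shadow}
Let the $f_i:\mathbb R^d\to\mathbb R$ be convex, let $\sum_if_i$ have a minimizer, and let $\rho,\Delta>0$. Fix $k_0\geq K$, and let $\tilde{\bm z}^k$, $k\geq k_0$, be the exact CADMM trajectory with $\tilde{\bm z}^{k_0}=\bm z^{k_0}$.
\begin{itemize}
\item[a)] $V^k$ is nonincreasing for $k\geq K$, and all $x_i^k$ converge to a common minimizer.
\item[b)] For every $k\geq k_0$,
\[
\|\bm z^k-\tilde{\bm z}^k\|_{\bm G}\leq384\cdot2^{-B}\sqrt{V^{k_0}}.
\]
\item[c)] Suppose that $k_0>K$ and that $\dist_{\bm G}(\tilde{\bm z}^{k_0+T},\mathcal Z)\leq\frac12\dist_{\bm G}(\bm z^{k_0},\mathcal Z)$ for some $T\geq1$. Then
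\[
V^{k_0+T}\leq\tfrac{26}{27}V^{k_0}.
\]
\end{itemize}
\end{theorem}
\begin{IEEEproof}
For $k\geq K$, the backlog terms in Lemma~\ref{lem:energy} and \eqref{eq:lyap} vanish.

{\it Part a):} For each $\bm z^*$, the sequence $\Phi^k$ is nonincreasing for $k\ge K$, and hence so is $V^k$. By \eqref{eq:lyap}, $D^k$ and $R^k$ tend to zero. Thus $U^k\to0$, and $\|\bm z^k-\bm z^*\|_{\bm G}$ converges for every $\bm z^*\in\mathcal Z$. Moreover, $\Lm\bm x^k\to\bm0$, and $\bm g^k+\bm\beta^k\to\bm0$ by \eqref{eq:pert}. The graph of $\partial F$ is closed, so any cluster point of the bounded sequence $\bm z^k$ lies in $\mathcal Z$. Taking that point as $\bm z^*$ shows that the whole sequence converges to it.

{\it Part b):} Choose $\bm z^*$ nearest to $\bm z^{k_0}$, so that $\Phi^{k_0}=V^{k_0}$. For $T\geq1$, summing \eqref{eq:lyap} gives
\begin{equation}
\Lambda\triangleq\sum_{k=k_0}^{k_0+T-1}\left(\tfrac14D^{k+1}+\tfrac1{768}R^k\right)\leq V^{k_0}-V^{k_0+T}.\label{eq:Lambda}
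\end{equation}
Summing Lemma~\ref{lem:energy} along $\tilde{\bm z}^k$ gives
\begin{equation}
\|\bm z^{k_0+T}-\tilde{\bm z}^{k_0+T}\|_{\bm G}^2\leq12\delta^2\sum_{k=k_0}^{k_0+T-1}R^k\leq(96\delta)^2\Lambda.\label{eq:dev}
\end{equation}
The claim follows because $\Lambda\leq V^{k_0}$ and $96\delta=384\cdot2^{-B}$.

{\it Part c):} Since $96\delta\leq\frac32$, the hypothesis and \eqref{eq:dev} imply
\[
\dist_{\bm G}(\bm z^{k_0+T},\mathcal Z)^2\leq\left(\tfrac12\sqrt{V^{k_0}}+\tfrac32\sqrt\Lambda\right)^2\leq\tfrac12V^{k_0}+\tfrac92\Lambda.
\]
As $\bm b^{k_0}=\bm0$, Lemma~\ref{lem:range} gives
\[
U^{k_0+T}\leq\tfrac1{96}R^{k_0}+\tfrac14\sum_{k=k_0}^{k_0+T-1}D^{k+1}\leq8\Lambda.
\]
Adding these bounds and using \eqref{eq:Lambda}, we get $V^{k_0+T}\leq\frac12V^{k_0}+\frac{25}2(V^{k_0}-V^{k_0+T})$. This rearranges to the claim.
\end{IEEEproof}

\begin{remark}
The constants in Theorem~\ref{thm:shadow} do not depend on the horizon, the network, the objectives or $\rho$. If exact CADMM on a given problem halves the distance to $\mathcal Z$ in $T$ iterations from every state, then after the start-up period AR-CADMM with $B=8$ halves $\sqrt{V^k}$ every $37T$ iterations. If all $\|b_i^0\|\leq\Delta$, then $K=0$, and part b) compares the two algorithms from their common zero initialization.
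\end{remark}

\section{Algorithm Parameter and Convergence Time}
\label{sec:time}
We now choose $\rho$, derive an explicit convergence time, and show that for averaging its order cannot be improved.

\subsection{Parameter Selection}
Linear convergence of exact CADMM is proved in \cite{Shi2014}, and a $\sqrt\kappa$ dependence for distributed ADMM in \cite{Makhdoumi2017}. To obtain the square root of the gap as well, we add a primal-dual cross term to $\Phi^k$, as in hypocoercivity arguments \cite{Villani2009}.

\begin{theorem}
\label{thm:rate}
Let each $f_i$ be $\mu$-strongly convex with $M$-Lipschitz gradient. Let $\kappa=M/\mu$, and let $x^\circ$ minimize $\sum_if_i$. For every $\rho>0$, AR-CADMM satisfies $\sum_i\|x_i^k-x^\circ\|^2=O(e^{-\eta k/19})$ as $k\to\infty$, where
\[
\eta=\min\{\mu/\rho,\ \rho\gamma/M\}.
\]
If $\rho=\sqrt{\mu M/\gamma}$, then for all $k\geq0$,
\begin{equation}
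\frac1n\sum_{i=1}^n\|x_i^k-x^\circ\|^2\leq16\left(\Delta^2+\frac{m_3}\Delta\right)\exp\left(-\frac k{19}\sqrt{\frac\gamma\kappa}\right),\label{eq:main}
\end{equation}
where $m_3=\frac1n\sum_i\zeta_i^3$ and $\zeta_i=\|\nabla f_i(0)\|/\mu$.
\end{theorem}
\begin{IEEEproof}
Here $\mathcal Z$ consists of one point $\bm z^*$. Write $\bm z^k-\bm z^*=\bm u^k=(\bm\xi^k,\bm\omega^k)$ and $\bm h^k=\nabla F(\bm x^k)-\nabla F(\bm x^*)$, so that $\Gamma^k=\ip{\bm h^k}{\bm\xi^k}$. Strong convexity gives $\Gamma^k\geq(\mu/\rho)\|\bm\xi^k\|^2$, and cocoercivity of the gradient gives $\Gamma^k\geq(\rho/M)\|\bm h^k\|^2$. By the definition of $\eta$,
\begin{equation}
\eta\|\bm\xi^k\|^2\leq\Gamma^k,\qquad\frac\eta\gamma\|\bm h^k\|^2\leq\Gamma^k,\qquad\eta^2\leq\gamma\leq1.\label{eq:coco}
\end{equation}

{\it Cross term:} Let $X^k=\ip{\Lp\bm\xi^k}{\Ld\bm\omega^k}$ and $\Psi^k=\Phi^k+\frac\eta8X^k$. We have
\[
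|X^k|\leq\sqrt{2/\gamma}\,\|\bm\xi^k\|_{\Lp}\|\bm\omega^k\|_{\Ld}\leq\gamma^{-1/2}\|\bm u^k\|_{\bm G}^2,
\]
and hence
\begin{equation}
\tfrac78\Phi^k\leq\Psi^k\leq\tfrac98\Phi^k.\label{eq:equiv}
\end{equation}
Put $\bm y=\bm b^{k+1}-\bm h^{k+1}-\Lm\bm\varepsilon^k$. By \eqref{eq:pert}, $\Lp(\bm\xi^{k+1}-\bm\xi^k)=\bm y-\bm\omega^{k+1}$ and $\bm\omega^{k+1}-\bm\omega^k=\Lm\bm\xi^{k+1}$. Therefore
\[
X^{k+1}-X^k=-\|\bm\omega^{k+1}\|_{\Ld}^2+\ip{\bm y}{\Ld\bm\omega^{k+1}}+\ip{\Lp\bm\xi^k}{\Ld\Lm\bm\xi^{k+1}}.
\]
The second term is at most $\frac12\|\bm\omega^{k+1}\|_{\Ld}^2+\frac12\|\bm y\|_{\Ld}^2$, where by Lemma~\ref{lem:range}
\[
\|\bm y\|_{\Ld}^2\leq\frac3\gamma\|\bm b^{k+1}\|^2+\frac3\gamma\|\bm h^{k+1}\|^2+18\delta^2R^k.
\]
The third term is at most $2\|\bm\xi^k\|\|\bm\xi^{k+1}\|\leq3\|\bm\xi^{k+1}\|^2+D^{k+1}$. In addition, $\|\bm\omega^{k+1}\|_{\Ld}^2\geq\|\bm u^{k+1}\|_{\bm G}^2-2\|\bm\xi^{k+1}\|^2$. Combining these estimates with \eqref{eq:coco},
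\begin{equation}
\eta(X^{k+1}-X^k)\leq-\frac\eta2\|\bm u^{k+1}\|_{\bm G}^2+\frac{11}2\Gamma^{k+1}+D^{k+1}+9\delta^2R^k+\frac3{2\eta}\|\bm b^{k+1}\|^2.\label{eq:cross}
\end{equation}

{\it Contraction:} Add $\frac18$ times \eqref{eq:cross} to \eqref{eq:lyap}. Using $2\ip{\bm b^{k+1}}{\bm\xi^{k+1}}\leq\Gamma^{k+1}+\|\bm b^{k+1}\|^2/\eta$ and $\frac98\delta^2\leq\frac1{1536}$, we get
\[
\Psi^{k+1}\leq\Psi^k-\frac\eta{16}\|\bm u^{k+1}\|_{\bm G}^2-\frac18D^{k+1}-\frac1{1536}R^k+\frac{19}{16\eta}\|\bm b^{k+1}\|^2.
\]
Lemma~\ref{lem:range} and $\eta\leq1$ give
\[
\frac\eta{16}U^{k+1}\leq\frac1{1536}R^k+\frac1{64}D^{k+1}+\frac1{96}\|\bm b^k\|^2.
\]
Since $\|\bm b^{k+1}\|\leq\|\bm b^k\|$, the sum of the last two inequalities implies $\Psi^{k+1}+\frac\eta{16}\Phi^{k+1}\leq\Psi^k+\frac2\eta\|\bm b^k\|^2$. By \eqref{eq:equiv},
\[
\left(1+\frac\eta{18}\right)\Psi^{k+1}\leq\Psi^k+\frac2\eta\|\bm b^k\|^2.
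\]
Now $e^{\eta/19}\leq1+\frac\eta{18}\leq2$, and \eqref{eq:backlog} gives $\sum_{l\geq0}2^l\|b_i^l\|^2\leq\|b_i^0\|^2(1+4\|b_i^0\|/\Delta)$. Iterating, and using $\|\bm\xi^k\|^2\leq\Phi^k\leq\frac87\Psi^k$, we conclude that
\begin{equation}
\|\bm\xi^k\|^2\leq\frac87e^{-\eta k/19}\left[\Psi^0+\frac2\eta\sum_i\|b_i^0\|^2\left(1+\frac{4\|b_i^0\|}\Delta\right)\right].\label{eq:general}
\end{equation}
This proves the first assertion.

{\it Initial value:} Let $\rho=\sqrt{\mu M/\gamma}$. Then $\eta=\mu/\rho=\sqrt{\gamma/\kappa}$ and $\|b_i^0\|=\eta\zeta_i$. Let $\bm s^0$ and $\bm s^*$ have rows $\nabla f_i(0)$ and $\nabla f_i(x^\circ)$, respectively. The rows of $\bm s^*$ sum to zero, so $\ip{\bm s^*}{\bm x^*}=0$. Since $\|\bm s^0\|=\mu\|\bm\zeta\|$,
\[
\max\left\{\mu\|\bm x^*\|^2,\ \frac1M\|\bm s^*-\bm s^0\|^2\right\}\leq\ip{\bm s^*-\bm s^0}{\bm x^*}\leq\mu\|\bm\zeta\|\|\bm x^*\|.
\]
Thus $\|\bm x^*\|\leq\|\bm\zeta\|$ and $\|\bm s^*\|\leq2\sqrt{\mu M}\,\|\bm\zeta\|$. As $\bm z^0=\bm0$ and $\bm\beta^*=-\bm s^*/\rho$,
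\[
\|\bm u^0\|_{\bm G}^2\leq2\|\bm x^*\|^2+\frac{\|\bm s^*\|^2}{\rho^2\gamma}\leq6\|\bm\zeta\|^2.
\]
Also $U^0\leq\frac1{96}n\Delta^2+\frac16\|\bm\zeta\|^2$, so \eqref{eq:equiv} gives $\Psi^0\leq7\|\bm\zeta\|^2+\frac1{80}n\Delta^2$. The bracket in \eqref{eq:general} is therefore at most
\[
\sum_i\left(9\zeta_i^2+\frac{8\zeta_i^3}\Delta+\frac{\Delta^2}{80}\right)\leq14n\left(\Delta^2+\frac{m_3}\Delta\right),
\]
where we used $3\zeta_i^2\leq\Delta^2+2\zeta_i^3/\Delta$. This proves \eqref{eq:main}.
\end{IEEEproof}

For averaging, $\mu=M=1$ and $\zeta_i=|r_i|$. With $B=8$, an iteration takes $14$ bits, which can be sent one per round. Substituting $k=\lfloor t/14\rfloor$ in \eqref{eq:main} gives the following.

\begin{corollary}
\label{cor:onebit}
Run AR-CADMM for averaging with $B=8$, $\Delta=1$ and $\rho=\gamma^{-1/2}$, each agent broadcasting one bit per round. For every network with $\lambda_2(\Lm)\geq\gamma$ and every $\bm r\in\mathbb R^n$, the estimates $\hat x_i$ held after $t$ rounds satisfy
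\[
\frac1n\sum_{i=1}^n(\hat x_i-\bar r)^2\leq17\Bigg(1+\frac1n\sum_{i=1}^n|r_i|^3\Bigg)\exp\left(-\frac{t\sqrt\gamma}{266}\right).
\]
\end{corollary}

\begin{remark}
The agents need not know the third moment. For observations with a fixed Gaussian distribution, the expected error bound is independent of $n$, although $\max_i|r_i|$ is unbounded. The gap is used only to tune $\rho$; every $\rho>0$ gives exact linear convergence with the same word length.
\end{remark}

\begin{remark}
Suppose that, as in \cite{ZhuChen}, only an upper bound $\bar n$ on $n$ is available. The agents can exchange their degrees in $O(\log\bar n)$ one-bit rounds and set $w_{ij}=1/(2\max\{\deg i,\deg j\})$ on each edge. For these weights, $\lambda_2(\Lm)\geq c/n^2$ with an absolute constant $c>0$ \cite{Olshevsky2017}. Corollary~\ref{cor:onebit} then puts {\em every} agent within $\epsilon<1$ of $\bar r$ after $O(\bar n\log(\bar n(1+\max_i|r_i|)/\epsilon))$ one-bit rounds. The corresponding linear-time algorithm of \cite{Olshevsky2017} uses real-valued messages.
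\end{remark}

\subsection{Lower Bound for Arbitrary Protocols}
The next bound uses only the fact that information travels at most one link per round. The protocol may be randomized, may know the network, and may send arbitrary messages.

\begin{theorem}
\label{thm:lower}
There are absolute constants $c_0,c_1>0$ with the following property. For every $\gamma\in(0,c_0]$ and every $t\geq0$, there is a network of maximum degree $3$ with $\lambda_2(\Lm)\geq\gamma$ on which every $t$-round protocol has
\[
\mathbb E\,\frac1n\sum_{i=1}^n(\hat x_i-\bar r)^2\geq\frac1{192}\exp(-c_1t\sqrt\gamma)
\]
for some $\bm r\in\{0,1\}^n$.
\end{theorem}
\begin{IEEEproof}
There are $3$-regular graphs with an arbitrarily large number $N$ of vertices whose unweighted Laplacians have second smallest eigenvalue at least an absolute constant $\lambda_0>0$ \cite{Hoory2006}. Take such a graph and replace every edge by a path of odd length $\ell$. Give each new edge weight $\frac16$. Assigning every node to its nearest original vertex partitions the network into $N$ cells of equal size, at most $2\ell$.

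{\it Spectral gap:} For $\bm y\in\mathbb R^n$, let $E=6\ip{\bm y}{\Lm\bm y}$ be the sum of the squared differences across edges. Let $\bar y$ be the mean of $\bm y$ over the original vertices. The Cauchy--Schwarz inequality along each path gives $\sum_u(y_u-\bar y)^2\leq\ell E/\lambda_0$, where $u$ runs over the original vertices. For a node $i$ in the cell of $u$, it also gives $(y_i-y_u)^2\leq\ell E_u$, where $E_u$ is the part of $E$ inside that cell. Hence
\[
\sum_i(y_i-\bar y)^2\leq4\ell^2(1+1/\lambda_0)E.
\]
It follows that $\lambda_2(\Lm)\geq c_0/\ell^2$ with $c_0=1/(24(1+1/\lambda_0))$. Choose the largest odd $\ell$ with $c_0/\ell^2\geq\gamma$. Then $\ell\geq\frac13\sqrt{c_0/\gamma}$.

{\it Estimation error:} Draw $\theta$ uniformly from $[0,1]$. Given $\theta$, draw an independent Bernoulli$(\theta)$ value for each cell and give it to all nodes of that cell. After $t$ rounds, the estimate of an agent depends only on the randomness of the protocol and on the cells within distance $t/\ell+1$ of its own cell in the original graph. There are at most $s=\lfloor6\cdot2^{t/\ell}\rfloor$ such cells.

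Given $s$ samples with $j$ ones, the posterior variance of $\theta$ is $(j+1)(s-j+1)/((s+2)^2(s+3))$, and $j$ is uniform on $\{0,\ldots,s\}$. Averaging over $j$ shows that $\mathbb E(\hat x_i-\theta)^2\geq1/(6(s+2))$. On the other hand, $\mathbb E(\bar r-\theta)^2=1/(6N)$. Take $N\geq4(s+2)$. The triangle inequality in mean square then gives
\[
\mathbb E(\hat x_i-\bar r)^2\geq\frac1{24(s+2)}\geq\frac{2^{-t/\ell}}{192}.
\]
Averaging over $i$ and choosing a worst data vector proves the theorem with $c_1=3\ln2/\sqrt{c_0}$.
\end{IEEEproof}

Corollary~\ref{cor:onebit} and Theorem~\ref{thm:lower} together determine the convergence time.

\begin{corollary}
\label{cor:minimax}
Let $0<\gamma\leq c_0$ and $0<\epsilon\leq\frac1{200}$. Consider the least number of rounds in which a protocol can guarantee root-mean-square error at most $\epsilon$ for all networks with $\lambda_2(\Lm)\geq\gamma$ and all data in $[-1,1]$. This number is $\Theta(\gamma^{-1/2}\log(1/\epsilon))$, with absolute constants, both for unlimited messages and for one-bit broadcasts.
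\end{corollary}

\subsection{Lower Bound for Linear Protocols with a Fixed Range}
One might hope to obtain Corollary~\ref{cor:minimax} more simply, by running an accelerated linear method within a range chosen in advance. The following result shows that the range would have to be too large. It allows coefficients that depend on the agent, the time and the whole network. The argument is of the type used for degree-weight tradeoffs of polynomials on the Boolean cube \cite{Servedio2012}.

\begin{proposition}
\label{prop:linear}
Consider the hypercube $\{0,1\}^N$, $N\geq4$, with edge weights $1/(2N)$, so that $\gamma=\lambda_2(\Lm)=1/N$. Let $t,\nu\geq1$ be integers, and let a $t$-round protocol compute linear estimates $\hat{\bm x}=\bm P\bm r$. Suppose that, for all $\bm r\in[-1,1]^n$, the root-mean-square error is at most $\frac14$ and every estimate lies in $[-2^\nu,2^\nu]$. Then
\[
\nu t\geq\frac1{3840\,\gamma}.
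\]
\end{proposition}
\begin{IEEEproof}
Let $\varphi(z)=\frac1n\sum_{i,j}P_{ij}z^{\dist(i,j)}$, where $\dist$ is the graph distance. This polynomial has degree at most $t$. The absolute row sums of $\bm P$ are at most $2^\nu$, so $|\varphi(z)|\leq2^\nu\max\{1,|z|\}^t$ for all complex $z$.

For $A\subseteq\{1,\ldots,N\}$, let $\bm\chi_A$ be the parity vector with entries $(-1)^{\sum_{l\in A}i_l}$, $i\in\{0,1\}^N$. By the accuracy assumption, $\frac1n\ip{\bm\chi_A}{\bm P\bm\chi_A}$ is within $\frac14$ of $1$ if $A$ is empty, and within $\frac14$ of $0$ otherwise. If $A$ contains each coordinate independently with probability $(1-z)/2$, the expectation of this quantity is $\varphi(z)$. Hence
\[
\left|\varphi(z)-\left(\frac{1+z}2\right)^N\right|\leq\frac14,\qquad-1\leq z\leq1.
\]
In particular, $|\varphi|\leq\frac54$ on $[-1,1]$, and $\varphi(1)-\varphi(1-4/N)\geq\frac12-e^{-2}>\frac13$.

Let $J=\min\{\nu,t\}$ and $\psi(u)=\varphi(1-Ju/t)$. We claim that some polynomial $\hat\psi$ of degree at most $8J$ is within $\frac1{16}$ of $\psi$ on $[0,1]$. If $J=t$, take $\hat\psi=\psi$. If $J=\nu$, then $|\psi(u)|\leq(2e^2)^\nu\leq2^{4\nu}$ on the circle $|u|=2$. By Cauchy's estimate, the $j$th coefficient of $\psi$ is at most $2^{4\nu-j}$ in absolute value, so truncation at degree $8\nu$ suffices.

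Put $u_1=4t/(JN)$. If $u_1>1$, then $t>N/4$ and the result holds. Otherwise, $\hat\psi(0)-\hat\psi(u_1)>\frac13-\frac18>\frac15$. Since $|\hat\psi|\leq\frac32$ on $[0,1]$, Markov's inequality for polynomials gives $|\hat\psi'|\leq2(8J)^2\cdot\frac32=192J^2$ there. Therefore $192J^2u_1\geq\frac15$, which gives $\nu t\geq Jt\geq N/3840$.
\end{IEEEproof}

On the hypercube, a linear protocol that sends one fixed-point word per round, wide enough to hold its estimates, thus needs $\Omega(N)$ bits per agent to reach error $\frac14$. By Corollary~\ref{cor:onebit}, AR-CADMM needs $O(\sqrt N)$ bits per agent. For large $N$, this is also fewer rounds than the diameter $N$, which any aggregation over a spanning tree requires.

\section{Conclusion and Discussion}
\label{sec:con}
One bounded quantizer, with locally chosen ranges, serves all fixed undirected networks and all real-valued convex objectives. The resulting algorithm needs no bound on the data and, after a logarithmic start-up period, inherits the linear rate of exact CADMM up to an absolute constant. For averaging in the root-mean-square sense, one-bit broadcasts achieve the same worst-case order of convergence time as unlimited messages.

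Some limitations remain. The results concern a modified algorithm and do not bound the convergence time of BQ-CADMM itself. Unlike BQ-CADMM, the algorithm tracks a range for each neighbor, so the analysis does not cover transmission errors or link failures. The accelerated rate requires a lower bound on the gap and bounds on the curvature, and each iteration solves a local proximal problem exactly. The dependence on $\kappa$ matches the black-box bound of \cite{Scaman2017}, but we have proved optimality over all protocols only for averaging. We have not tried to optimize the numerical constants.

\appendix
\begin{IEEEproof}[Proof of Lemma~\ref{lem:range}]
By \eqref{eq:basic} and the Cauchy--Schwarz inequality,
\begin{align*}
\|\bm\varepsilon^k\|^2&\leq\delta^2\big(2\|\bm\sigma^k\|+\|\bm\sigma^{k-1}\|\big)^2\leq6\delta^2R^k,\\
\|\bm e^k-\bm e^{k-1}\|^2&\leq\delta^2\big(\|\bm\sigma^k\|+\|\bm\sigma^{k-1}\|\big)^2\leq3\delta^2R^k.
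\end{align*}
By \eqref{eq:order}, $\|\bm x^{k+1}-\bm x^k\|^2+\|\Lm\bm x^{k+1}\|^2\leq D^{k+1}$. Using \eqref{eq:basic} again, we obtain
\[
\sum_i\max\big\{\|v_i^{k+1}\|,\|x_i^{k+1}-x_i^k\|\big\}^2\leq2\|\bm x^{k+1}-\bm x^k\|^2+2\|\bm\varepsilon^k\|^2\leq2D^{k+1}+12\delta^2R^k
\]
and
\[
\|\Lm\bm q^k\|^2\leq2\big(\|\Lm\bm x^{k+1}\|+\|\bm x^{k+1}-\bm x^k\|\big)^2+2\|\bm e^k-\bm e^{k-1}\|^2\leq4D^{k+1}+6\delta^2R^k.
\]
Therefore
\[
\|\bm a^{k+1}\|^2\leq6D^{k+1}+18\delta^2R^k+4\|\bm p^{k+1}\|^2.
\]
Two applications of \eqref{eq:Sprop} give $\|\mathcal S(\bm\tau^k)\|^2\leq\frac1{16}\|\bm\sigma^k\|^2$, so $\|\bm\sigma^{k+1}\|^2\leq\frac1{16}\|\bm\sigma^k\|^2+4\|\bm a^{k+1}\|^2$. Adding $\frac12\|\bm\sigma^k\|^2$ and using $\frac9{16}+72\delta^2\leq\frac7{12}$, we find
\[
R^{k+1}\leq\tfrac7{12}R^k+24D^{k+1}+16\|\bm p^{k+1}\|^2.
\]
The vectors $p_i^{k+1}$ and $b_i^{k+1}$ are nonnegative multiples of $b_i^k$ and sum to $b_i^k$. Hence $\|\bm p^{k+1}\|^2\leq\|\bm b^k\|^2-\|\bm b^{k+1}\|^2$. Substituting this bound and dividing by $96$ proves the lemma.
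\end{IEEEproof}

\end{document}
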